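# SABRE: Hessian-Free Bi-level Data Selection at the Rate of Newton's Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level data selection chooses training tokens so that the model trained on them has small validation loss. For this problem, BLADE has a Frank–Wolfe gap of $O(T^{-1/4})$ after $T$ iterations. General bi-level solvers reach $T^{-1/2}$, and accelerated ones reach about $T^{-4/7}$ when the losses have one more derivative. We propose SABRE (Secant-Accelerated Bi-level REweighting), which uses only forward and backward passes. Under the regularity conditions of BLADE, with constants measured per token, its gap is $O((T\log T)^{-1/2})$. With one more derivative, its gap is $O((T\log T)^{-2/3})$, which has the exponent of cubic-regularized Newton methods. Neither bound depends on the number of tokens or parameters. The key fact is that the Hessian of the selection objective varies slowly in nuclear norm, so a constant number of secant probes per iteration can track it. A lower bound for all randomized algorithms shows that the first rate is optimal up to a constant and the second up to a logarithmic factor.

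## 1 Introduction

Model-aware data selection is expensive because the usefulness of a token changes with the selection itself, and every refresh of the scores costs a pass over the candidate pool. We ask how many passes are needed to reach a selection that is nearly stationary for the validation loss.

Wang et al. [1] introduced BLADE, which scores tokens by the loss difference between a proxy model and a reference model and then takes a Frank–Wolfe step. Their main theorem bounds the Frank–Wolfe gap by $O(T^{-1/4})$, using $O(\log T)$ steps per reference update. This amounts to $\tilde O(\varepsilon^{-4})$ passes for accuracy $\varepsilon$. General bi-level methods need about $\varepsilon^{-2}$ oracle calls [2, 3, 4], or $\tilde O(\varepsilon^{-7/4})$ under one more order of smoothness [5, 6]. None of these bounds uses the fact that each outer variable multiplies the loss of a single token.

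We show that this structure changes the complexity. Our contributions are as follows.

- **A polynomially faster rate.** If the validation Hessian and the third derivatives of the token losses are $\nu$-Hölder, SABRE needs $O(\varepsilon^{-(2+\nu)/(1+\nu)})$ passes. For $\nu=1$ this is $O(\varepsilon^{-3/2})$, with no dependence on dimension.
- **An improvement without extra smoothness.** In the setting of [1], which we denote by $\nu=0$, SABRE needs $O(\varepsilon^{-2}/\log(1/\varepsilon))$ passes.
- **Optimality.** The bound for $\nu=0$ is tight up to a constant, so a polynomial gain over $\varepsilon^{-2}$ is impossible there. For every $\nu\in(0,1]$ the exponent is tight, even for algorithms that see all derivatives.

## 2 Methodology

This section sets up the problem, describes the updates and states the results informally. Appendices A and B give the formal statements and proofs.

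### 2.1 Problem Formulation

Let $\ell_1,\dots,\ell_N:\mathbb R^d\to\mathbb R$ be the token losses and let $f$ be the validation loss. Fix a keeping ratio $\gamma\in(0,1)$ with $\gamma N$ an integer. For $a\in\mathbb R^N$ put
$$\mathcal L_a(w)=\frac1{\gamma N}\sum_n a_n\ell_n(w),\qquad \mathcal A=\Big\{\alpha\in[0,1]^N:\sum_n\alpha_n=\gamma N\Big\}.$$
The problem of [1] is
$$\min_{\alpha\in\mathcal A}F(\alpha):=f(u(\alpha)),\qquad u(\alpha)=\arg\min_w\mathcal L_\alpha(w).\tag{1}$$

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. On $\mathbb R^N$ we use $\langle a,b\rangle=\frac1{\gamma N}\sum_n a_nb_n$ and its norm $\|\cdot\|$, so $\mathcal A$ lies in the unit ball. Gradients and adjoints refer to this inner product, and $\|\cdot\|_*$ is the nuclear norm. The Frank–Wolfe gap [7],
$$G(\alpha)=\max_{s\in\mathcal A}\langle\nabla F(\alpha),\alpha-s\rangle,$$
does not depend on the inner product and is the quantity bounded in [1].

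An *oracle call* at $(a,w)$ returns the token losses $(\ell_n(w))_n$, together with $\nabla\mathcal L_a(w)$, $f(w)$ and $\nabla f(w)$. It costs one forward and one backward pass.

### 2.2 SABRE: Frank–Wolfe with Extrapolated Scores

**Algorithm Procedure.** SABRE keeps a proxy $u$, a reference $w$, weights $\alpha_t$, and a low-rank self-adjoint operator $B_t$ on $\mathbb R^N$. The operator predicts how the scores respond to a change of weights. The parameters are a radius $r$, a penalty $\lambda$, and integers $K$ and $M$.

***Update on $u$ and $w$.*** A *twin step* on $\mathcal L_a$ with step size $h$ is
$$u\leftarrow u-h\nabla\mathcal L_a(u),\qquad w\leftarrow w-h\big(\nabla\mathcal L_a(w)+\lambda^{-1}\nabla f(w)\big),\tag{2}$$
followed by projection of $w$ onto the ball of radius $V/\lambda$ around $u$, for a constant $V$. A *scoring round* at $a$ takes $K$ twin steps from the current pair and returns the excess losses
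$$g(a)=\lambda\big(\ell_n(w)-\ell_n(u)\big)_{n\le N}.\tag{3}$$

***Update on $\alpha$.*** Let $g_t=g(\alpha_t)$ and $z_0=\alpha_t$. For $k=0,\dots,M-1$, with no oracle call, compute
$$\hat g_k=g_t+B_t(z_k-\alpha_t),\qquad s_k\in\arg\min_{s\in\mathcal A}\langle\hat g_k,s\rangle,\qquad z_{k+1}=z_k+\frac r{2M}(s_k-z_k).\tag{4}$$
Each $s_k$ can be taken to be a Top-$\gamma N$ mask. Set $\alpha_{t+1}=z_M$. Let $\beta_t$ be the $z_k$ with the smallest predicted gap $\hat G_k=\langle\hat g_k,z_k-s_k\rangle$.

***Update on $B$.*** To *probe* a unit vector $p$, compute
$$y(p)=r^{-1}\big(g(\alpha_t+rp)-g_t\big)-B_tp.$$
First probe an orthonormal basis of $S_t=\operatorname{span}\{\alpha_{t+1}-\alpha_t,\ \beta_t-\alpha_t\}$. Then enlarge $S_t$ by the resulting vectors $y(p)$, extend the orthonormal basis, and probe the new basis vectors. This gives at most four vectors $p_i$. Let $\Pi$ be the orthogonal projector onto their span, and let $Y=\sum_i y(p_i)\langle p_i,\cdot\rangle$. Set
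$$B_{t+1}=B_t+Y+Y^*-\tfrac12\Pi(Y+Y^*)\Pi.\tag{5}$$
The operator is reset to zero every $M$ iterations.

**Convergence Analysis.**

**Theorem 1 (informal).** *Under a Polyak–Łojasiewicz (PL) condition and smoothness of order $\nu\in[0,1]$, with high probability*
$$\frac1T\sum_{t<T}G(\beta_t)=O\Big((T\log T)^{-\frac{1+\nu}{2+\nu}}\Big).$$
*SABRE uses $O(T(1+\nu\log T))$ oracle calls in total.*

**Theorem 2 (informal).** *Every randomized algorithm with $Q$ oracle calls has, on some such instance, gap*
$$\Omega\Big(Q^{-\frac{1+\nu}{2+\nu}}(\log Q)^{-\frac{1+\nu}2}\Big).$$

### 2.3 Why Data Selection Is Easier than General Bi-level Optimization

Each token has only a small effect on the trained model, so the Jacobian of $u(\alpha)$ has bounded Frobenius norm. Every term of $\nabla^2F$ contains two factors of this kind. Hence a step of length $r$ changes $\nabla^2F$ by only $O(r^\nu)$ in nuclear norm.

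Update (5) exploits this. If $B_t$ makes an error $\delta$ along the current step, the update lowers $\|\nabla^2F-B_t\|_*$ by $\delta$, up to $O(r^\nu)$. The average error is therefore $O(r^\nu)$, which is the accuracy that Newton's method needs. The logarithmic gain has a separate origin: a warm-up that reduces the initial objective gap.

## 3 Related Work

**Data Selection.** Excess-loss scores were used in [8]. Wang et al. [1] derived them from (1) through the penalty method of [9]. Equations (2) and (3) are their updates, with a projection added. For $M=1$, equation (4) is their Frank–Wolfe step.

**Bi-level Optimization.** Table 1 lists the closest guarantees known to us. The unconstrained results bound the gradient norm, and they apply to objectives without token structure.

*Table 1: Oracle calls to reach accuracy $\varepsilon$.*

| Method | Criterion | Lipschitz third derivatives of the training loss | Calls |
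|---|---|---|---|
| BLADE [1] | Frank–Wolfe gap | no | $\tilde O(\varepsilon^{-4})$ |
| Palmieri et al. [2] | Frank–Wolfe gap | no | $O(\varepsilon^{-2}\log\frac1\varepsilon)$ |
| F²BA [3] | gradient norm | no | $O(\varepsilon^{-2}\log\frac1\varepsilon)$ |
| SGHA [4] | gradient norm | no | $O(\varepsilon^{-2})$ |
| **SABRE, $\nu=0$** | Frank–Wolfe gap | no | $\Theta(\varepsilon^{-2}/\log\frac1\varepsilon)$ |
| Accelerated methods [5, 6] | gradient norm | yes | $\tilde O(\varepsilon^{-7/4})$ |
| **SABRE, $\nu=1$** | Frank–Wolfe gap | yes | $O(\varepsilon^{-3/2})$ |

**Stationary Points.** The exponent $(2+\nu)/(1+\nu)$ is that of regularized Newton methods [10]. For general unconstrained functions with Lipschitz gradient and Hessian, deterministic first-order methods need $\Omega(\varepsilon^{-12/7})$ calls [11], so the exponent $3/2$ requires structure. Known first-order bounds include $O(N^{1/2}\varepsilon^{-3/2})$ [12] and $O(N^{1/4}\varepsilon^{-13/8})$ [13] in dimension $N$. Closest in spirit are Liu et al. [14], who obtain $\tilde O(\varepsilon^{-5/3})$ when the Hessian has bounded nuclear norm. We use a nuclear-norm bound on its *variation*.

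Several of our tools are classical.

- Formula (5) is a multi-secant Powell-symmetric-Broyden update [15], and trace potentials for quasi-Newton methods appear in [16].
- Preceding descent by a global search is Vavasis's idea [17]. Our warm-up combines sample guessing from clustering [18] with a Di Pillo–Grippo merit function [19].
- The lower bound adapts the hidden-chain principle of [11]. Recursive hard instances in fixed dimension appear in [20].

## 4 Conclusion

The token structure of bi-level data selection lets a Hessian-free method match the exponent of Newton's method. Our bounds determine the oracle complexity of (1) up to a constant at the smoothness level of [1], and up to logarithms for every further Hölder order $\nu\le1$.

## A Convergence of SABRE

Throughout this appendix, $C$ and the constants in $O(\cdot)$ depend only on $\gamma$ and on the constants $L,\mu$ below.

### A.1 The Proposed Algorithm

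**Algorithm 1 (SABRE).** Given $T$ and an initial model $u_0$, set
$$r=(T\log T)^{-\frac1{2+\nu}},\quad \varepsilon=r^{1+\nu},\quad \lambda=\frac1\varepsilon,\quad M=\lceil r^{-\nu}\rceil,\quad h=\frac1{2L},\quad K=\lceil C(1+\nu\log T)\rceil .$$

1. *Warm-up.* Obtain $\alpha_0$ from Lemma 4. Starting at $u=w=u_0$, take $\lceil C\log T\rceil$ twin steps on $\mathcal L_{\alpha_0}$.
2. For $t=0,\dots,T-1$:
   - If $M$ divides $t$, begin a new *episode* by setting $B_t=0$.
   - Run a scoring round at $\alpha_t$.
   - Compute $\alpha_{t+1}$ and $\beta_t$ by (4).
   - Probe, and compute $B_{t+1}$ by (5).

### A.2 Convergence Rate

**Assumption 1 (PL condition).** For each $\alpha\in\mathcal A$, the loss $\mathcal L_\alpha$ has a unique minimizer and satisfies $|\nabla\mathcal L_\alpha|^2\ge2\mu(\mathcal L_\alpha-\min\mathcal L_\alpha)$.

**Assumption 2 (Smoothness).** The maps $\nabla f$, $\nabla\ell_n$ and $\nabla^2\ell_n$ are $L$-Lipschitz. Moreover $|\nabla f(u_0)|\le L$ and $|\nabla\ell_n(u_0)|\le L$.

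**Assumption 3 (Order $\nu$).** If $\nu\in(0,1]$, then $\nabla^2f$ and $\nabla^3\ell_n$ exist and are $\nu$-Hölder in operator norm with constant $L$. If $\nu=0$, nothing is assumed.

The hypotheses of [1] imply Assumptions 1 and 2:

- They make every minimizer of $\mathcal L_\alpha$ nondegenerate. Under PL, the gradient-flow basins of these minimizers are open, disjoint and cover $\mathbb R^d$, so there is only one.
- Since $\mathcal A$ spans $\mathbb R^N$, each $\ell_n$ is a linear combination of losses $\mathcal L_\alpha$ and inherits their smoothness.

Our $L$ is a per-token constant, and it can exceed the averaged constants of [1]. We do not need their PL condition on the penalized objective.

We use the following fact [21, Appendix A]. A $\mu$-PL function with Lipschitz gradient has quadratic growth with constant $\mu$. Thus, for $\alpha\in\mathcal A$,
$$\tfrac\mu2|w-u(\alpha)|^2\le\mathcal L_\alpha(w)-\min\mathcal L_\alpha,\qquad \mu|w-u(\alpha)|\le|\nabla\mathcal L_\alpha(w)|.\tag{6}$$

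The probes may leave $\mathcal A$ slightly, so the first lemma works on a neighborhood of it.

**Lemma 1 (Nuclear-norm smoothness).** *There is a constant $r_0>0$ such that $u(\cdot)$ extends to a $C^1$ map on $U=\{a:\operatorname{dist}(a,\mathcal A)<r_0\}$ with*
$$\nabla\mathcal L_a(u(a))=0,\qquad H(a):=\nabla^2\mathcal L_a(u(a))\succeq\tfrac\mu2I.$$
*Let $v(a)=-H(a)^{-1}\nabla f(u(a))$ and $F=f\circ u$. Then $u-u_0$ and $v$ are $O(1)$-bounded and $O(1)$-Lipschitz on $U$, and*
$$\nabla F(a)_n=\nabla\ell_n(u(a))^\top v(a).$$
*Put $\Gamma=\nabla^2F$ if $\nu>0$, and $\Gamma=0$ if $\nu=0$. For $a,b\in U$,*
$$\|\Gamma(a)\|_*\le C,\qquad\|\Gamma(a)-\Gamma(b)\|_*\le C\|a-b\|^\nu,\tag{7}$$
$$\|\nabla F(b)-\nabla F(a)-\Gamma(a)(b-a)\|\le C\|b-a\|^{1+\nu}.\tag{8}$$

*Proof.* *Extension.* By Cauchy–Schwarz, $\frac1{\gamma N}\sum_n|a_n|\le\|a\|/\sqrt\gamma$. For $\alpha,\alpha'\in\mathcal A$, (6) gives $\nabla^2\mathcal L_\alpha(u(\alpha))\succeq\mu I$ and $|u(\alpha)-u_0|\le L/\mu$. So all token gradients at $u(\alpha)$ are $O(1)$, and
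$$|u(\alpha)-u(\alpha')|\le\mu^{-1}|\nabla\mathcal L_{\alpha'-\alpha}(u(\alpha))|\le C\|\alpha-\alpha'\|.$$

Let $\|a-\alpha\|<r_0$, with $r_0\le\sqrt\gamma$ small. Then $\nabla\mathcal L_a$ and $\nabla^2\mathcal L_a$ are $2L$-Lipschitz. On the ball of radius $\mu/(4L)$ around $u(\alpha)$, the loss $\mathcal L_a$ is $\mu/2$-strongly convex, and its gradient at the center is $O(r_0)$. It therefore has exactly one critical point $u(a)$ in this ball, at distance $O(r_0)$ from the center.

Another admissible $\alpha$ moves the center by $O(r_0)$, so it gives the same point. The implicit function theorem shows that $u$ is $C^1$ on the bounded convex set $U$.

*First derivatives.* Define operators $X,Z:\mathbb R^N\to\mathbb R^d$ by
$$Xp=\nabla\mathcal L_p(u(a)),\qquad Zp=\nabla^2\mathcal L_p(u(a))\,v(a).$$
An operator $p\mapsto\frac1{\gamma N}\sum_np_nx_n$ has squared Frobenius norm
$$\frac1{\gamma N}\sum_n|x_n|^2\le\gamma^{-1}\max_n|x_n|^2.\tag{9}$$
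The Jacobian of $u$ is $P=-H^{-1}X$, which is bounded. Hence $u$ is Lipschitz, and so are $H$, $H^{-1}$ and $v$. By (9), the operators $X$, $Z$ and $P$ are bounded and Lipschitz in Frobenius norm. In particular $\nabla F=X^*v$ is Lipschitz, which settles $\nu=0$.

*Second derivatives.* Let $\nu>0$ and $W=\nabla^2f(u)+\nabla^3\mathcal L_a(u)[v]$. This matrix is bounded and $\nu$-Hölder in operator norm. Differentiating $\nabla f(u)+\nabla^2\mathcal L_a(u)v=0$ shows that the Jacobian of $v$ is $-H^{-1}(WP+Z)$. Differentiating $\nabla F=X^*v$ then gives
$$\nabla^2F=Z^*P+P^*Z+P^*WP.$$
Apply $\|A_1A_2A_3\|_*\le\|A_1\|_{\rm F}\|A_2\|_{\rm op}\|A_3\|_{\rm F}$, changing one factor at a time. This yields (7). Integrating along the segment from $a$ to $b$ yields (8). ∎

Fix a constant $V\ge\sup_U|v(a)|$. For a pair $(u,w)$ write $v=\lambda(w-u)$. A twin step replaces $v$ by the projection of $v-hD_a$ onto the ball of radius $V$, where
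$$D_a=\nabla f(w)+\lambda\big(\nabla\mathcal L_a(w)-\nabla\mathcal L_a(u)\big).$$
Put $\tilde u=u-u(a)$ and $\tilde v=v-v(a)$. Since $|v|\le V$, Lipschitz continuity of $\nabla f$ and $\nabla^2\mathcal L_a$ gives, for every $u$,
$$D_a=\nabla f(u)+\nabla^2\mathcal L_a(u)v+O(\varepsilon)=H(a)\tilde v+O(|\tilde u|+\varepsilon).\tag{10}$$

**Lemma 2 (Accuracy of the scores).** *For large $T$, every scoring round of Algorithm 1 satisfies $\|g(a)-\nabla F(a)\|\le C\varepsilon$.*

*Proof.* Let $q=1-\mu/(8L)$. Within distance $\mu/(8L)$ of $u(a)$, the Hessian of $\mathcal L_a$ lies between $\mu/4$ and $2L$. There a twin step contracts $|\tilde u|$ by the factor $q$. By (10), it also gives
$$|\tilde v^+|\le\Big(1-\frac\mu{4L}\Big)|\tilde v|+C(|\tilde u|+\varepsilon).$$
So $K$ steps turn an error $e=|\tilde u|+|\tilde v|\le\mu/(8L)$ into at most $C(q^Ke+\varepsilon)$.

For $a\in\mathcal A$ and the start $u_0$, the PL inequality and (6) give $|\tilde u|\le Cq^k$ after $k$ steps, with no closeness requirement. Step 1 therefore ends with error $O(\varepsilon)$.

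Consecutive rounds take place at points of $U$ at most $2r$ apart, so changing the target adds $O(r)$ to the error. Our choice of $K$ ensures $Cq^K\le r^\nu/2$. The errors at the ends of consecutive rounds thus satisfy $e^+\le e/2+O(\varepsilon)$, and they remain $O(\varepsilon)$.

Finally, $g(a)_n=\nabla\ell_n(u)^\top v+O(\varepsilon)$ uniformly in $n$. Comparing with the formula for $\nabla F$ in Lemma 1 finishes the proof. ∎

Let $E_t=\Gamma(\alpha_t)-B_t$. Let $\delta_t$ be the largest value of $\|E_tp\|$ over the chosen basis vectors $p$ of $S_t$, or zero if $S_t=\{0\}$. Then $\|E_ts\|\le\sqrt2\,\delta_t\|s\|$ for all $s\in S_t$.

**Lemma 3 (Tracking the Hessian).** *In each episode, $\sum_t\delta_t\le C$ and $\|B_t\|_*\le C$.*

*Proof.* By (8) and Lemma 2, each probe satisfies
$$\|y(p)-E_tp\|\le Cr^\nu.\tag{11}$$
There are at most four probes, so $\|Y-E_t\Pi\|_*\le Cr^\nu$. Substituting in (5) gives
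$$\big\|\Gamma(\alpha_t)-B_{t+1}-(I-\Pi)E_t(I-\Pi)\big\|_*\le Cr^\nu.$$

The reflection $R=2\Pi-I$ is orthogonal, and $\frac12(E_t+RE_tR)$ is the block-diagonal part of $E_t$. Hence
$$\|\Pi E_t\Pi\|_*+\|(I-\Pi)E_t(I-\Pi)\|_*\le\|E_t\|_*.$$

For a basis vector $p$ of $S_t$, both $p$ and $y(p)$ lie in the range of $\Pi$. Using (11) twice,
$$\|\Pi E_t\Pi\|_*\ge\|\Pi E_tp\|\ge\|y(p)\|-Cr^\nu\ge\|E_tp\|-2Cr^\nu.$$

Also $\|\alpha_{t+1}-\alpha_t\|\le r$. Combining these bounds with (7), we obtain, before any reset,
$$\|E_{t+1}\|_*\le\|E_t\|_*-\delta_t+Cr^\nu.$$
An episode starts with $\|E_t\|_*\le C$ and has at most $M\le2r^{-\nu}$ iterations. Summing proves both claims. ∎

The next lemma supplies the factor $\log T$ in Theorem 1. The exponent of $T$ does not depend on it.

**Lemma 4 (Warm-up).** *For large $T$, there is a procedure with $O(\sqrt T\log T)$ oracle calls that returns $\alpha_0\in\mathcal A$ such that, with probability at least $1-e^{-T^{1/4}/2}$,*
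$$F(\alpha_0)-\min_{\mathcal A}F\le C/\log T.$$

*Proof.* Let $m=\lfloor\log T/(4\log(1/\gamma))\rfloor$, and let $k_0$ and $C_0$ be large constants. A trial has three steps.

1. Draw $m$ tokens independently and uniformly. Starting at $u=w=u_0$, take one twin step on each drawn loss $\ell_n$, with step sizes $h_k=4/(\mu(k+k_0))$.
2. Freeze $(u,w)$. Take $m$ Frank–Wolfe steps over $\mathcal A$, with step sizes $\eta_k=2/(k+2)$, on the convex quadratic
$$\Phi(\alpha)=f(u)+v^\top\nabla\mathcal L_\alpha(u)+C_0\big(|\nabla\mathcal L_\alpha(u)|^2+|D_\alpha|^2\big).$$
3. Evaluate $F$ at the result to accuracy $1/T$, using $O(\log T)$ gradient steps.

Return the best result of $\lceil\sqrt T\rceil$ independent trials.

The entries of $\nabla\Phi$ have the form $x^\top\nabla\ell_n(u)+x'^\top\nabla\ell_n(w)$, where $x$ and $x'$ are computed with $O(1)$ calls. Finite differences of token losses give all entries to accuracy $1/m$ with $O(1)$ further calls. So a trial costs $O(\log T)$ calls.

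*Step 1.* Let $\alpha^*$ minimize $F$ over $\mathcal A$, and measure $\tilde u,\tilde v$ relative to $\alpha^*$. Suppose first that the tokens are drawn with probabilities $\alpha_n^*/(\gamma N)$. The update directions are then unbiased for $\nabla\mathcal L_{\alpha^*}(u)$ and $D_{\alpha^*}$, and they have norm $O(1+|\tilde u|)$.

Let $b_k=\mathbb E[\mathcal L_{\alpha^*}(u_k)-\min\mathcal L_{\alpha^*}]$. Smoothness, PL and (6) give
$$b_{k+1}\le(1-2\mu h_k+Ch_k^2)b_k+Ch_k^2\le(1-\mu h_k)b_k+Ch_k^2.$$
By induction $b_k=O(h_k)$, and hence $\mathbb E|\tilde u_k|^2=O(h_k)$. Next, (10) and Young's inequality give
$$\mathbb E|\tilde v_{k+1}|^2\le(1-\mu h_k)\,\mathbb E|\tilde v_k|^2+Ch_k\big(\mathbb E|\tilde u_k|^2+\varepsilon^2\big)+Ch_k^2.$$
Since $\varepsilon^2=O(h_k)$, the same induction gives $\mathbb E|\tilde v_k|^2=O(h_k)$.

By Markov's inequality, the event $|\tilde u_m|^2+|\tilde v_m|^2\le C/m$ has probability at least $1/2$. Because $\alpha^*_n\le1$, its probability under uniform sampling is at least $\gamma^m/2\ge T^{-1/4}/2$. So it occurs in some trial with the stated probability. Consider that trial.

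*Step 2.* For $\alpha\in\mathcal A$, the function $\Lambda(x)=f(x)+v^\top\nabla\mathcal L_\alpha(x)$ has an $O(1)$-Lipschitz gradient. It satisfies $\Lambda(u(\alpha))=F(\alpha)$ and, by (10), $\nabla\Lambda(u)=D_\alpha+O(\varepsilon)$. Expand $\Lambda$ at $u$ and use (6). For $C_0$ large,
$$|F(\alpha)-\Lambda(u)|\le C_0\big(|\nabla\mathcal L_\alpha(u)|^2+|D_\alpha|^2\big)+C\varepsilon^2.$$
Thus $F\le\Phi+C\varepsilon^2$ on $\mathcal A$. By (10), also $\Phi(\alpha^*)\le F(\alpha^*)+C/m$.

In this trial $\Phi$ has $O(1)$ curvature, and the gradient error is $O(1/m)=O(\eta_k)$. The Frank–Wolfe suboptimality therefore obeys $e_{k+1}\le(1-\eta_k)e_k+C\eta_k^2$, which gives $e_m=O(1/m)$. The trial ends with $F\le F(\alpha^*)+C/m$, and the comparison of trials loses at most $2/T$. ∎

**Theorem 1.** *Let $\nu\in[0,1]$ and let Assumptions 1–3 hold. There are constants $C$ and $T_0$, depending only on $L,\mu,\gamma$, such that for $T\ge T_0$, with probability at least $1-e^{-T^{1/4}/2}$, Algorithm 1 satisfies*
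$$\min_{t<T}G(\beta_t)\le\frac1T\sum_{t<T}G(\beta_t)\le C\,(T\log T)^{-\frac{1+\nu}{2+\nu}}.$$
*It makes at most $CT(1+\nu\log T)$ oracle calls.*

*Proof.* Fix $t$ and let $\hat G=\min_k\hat G_k$. The steps (4) are exact Frank–Wolfe steps on
$$q_t(z)=\langle g_t,z-\alpha_t\rangle+\tfrac12\langle z-\alpha_t,B_t(z-\alpha_t)\rangle.$$
Each step has length at most $r/M$. By Lemma 3,
$$q_t(z_{k+1})\le q_t(z_k)-\frac r{2M}\hat G_k+\frac{Cr^2}{M^2}.$$
Summing over $k$ gives $q_t(\alpha_{t+1})\le-\frac r2\hat G+Cr\varepsilon$.

Both $\alpha_{t+1}-\alpha_t$ and $\beta_t-\alpha_t$ lie in $S_t$ and have norm at most $r$. Hence (8) and Lemma 2 give
$$F(\alpha_{t+1})-F(\alpha_t)\le q_t(\alpha_{t+1})+Cr(\varepsilon+r\delta_t),$$
$$\|\nabla F(\beta_t)-\nabla q_t(\beta_t)\|\le C(\varepsilon+r\delta_t).$$
The second bound implies $G(\beta_t)\le\hat G+C(\varepsilon+r\delta_t)$. Combining it with the first,
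$$G(\beta_t)\le\frac2r\big(F(\alpha_t)-F(\alpha_{t+1})\big)+C(\varepsilon+r\delta_t).$$

There are $\lceil T/M\rceil\le2T/M$ episodes, so Lemma 3 gives $\frac1T\sum_t\delta_t\le Cr^\nu$. Averaging over $t$ and applying Lemma 4,
$$\frac1T\sum_{t<T}G(\beta_t)\le\frac C{rT\log T}+C\varepsilon=O(\varepsilon).$$
Each iteration has at most five scoring rounds of $O(K)$ calls each, and the warm-up costs $o(T)$ calls. ∎

One more scoring round per iteration estimates $G(\beta_t)$ within $O(\varepsilon)$, so a good iterate can be identified. The number of Top-$\gamma N$ operations is $O(TM)=O(\varepsilon^{-2})$, no more than for ordinary Frank–Wolfe.

## B Optimality of the Rate

Notation introduced in this appendix is local to it. The hard validation loss is a nested system of locks, which must be opened one after another.

### B.1 The Construction

For each level $j=1,\dots,J$, take two *registers* $y_j,y_j'\in\mathbb R^{20j}$. A generic register is written $y_{[i]}$, and its level is $j(i)$. A *password* for a level-$j$ register is a uniformly random element of $\{\pm(20j)^{-1/2}\}^{20j}$. All passwords are independent.

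Let $\Psi$ equal $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. In between, let $\Psi(\rho)=S(2-4\rho)$, where $S(t)=10t^3-15t^4+6t^5$. Since $S'=30t^2(1-t)^2$, $S\le10t^3$ and $S(1-t)=1-S(t)$,
$$|\Psi'|\ge\min\{\Psi,1-\Psi\}^{2/3}.\tag{12}$$
A password $c$ for a register $y$ defines two functions,
$$\psi=\Psi(|y-c|),\qquad\phi=(1+|y-c|^2)^{-1}.$$
Both gradients are nonnegative multiples of $c-y$. Moreover $|\nabla\phi|\ge1/40$ when $\frac14\le|y-c|\le4$.

Let $m_j=2^{0.9j}$, $D_0=0$ and $D_j=2D_{j-1}+2m_j$, so that $D_j=O(2^j)$. A *lock* is a pair of functions $(h,e)$. The level-0 lock is $(0,1)$. A level-$j$ lock is built from passwords $c,c'$ for $y_j,y'_j$ and two independent level-$(j-1)$ locks $(h_1,e_1)$ and $(h_2,e_2)$. The two sublocks use the same lower registers. With $\psi,\phi$ belonging to $c$ and $\psi',\phi'$ to $c'$, set
$$P_1=h_1+m_je_1\phi,\qquad P_2=h_2+m_je_2\phi',$$
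$$h=(1-\psi)P_1+\psi(1-\psi')(D_j+P_2)+2D_j\psi\psi',\qquad e=\psi\psi'.\tag{13}$$
By induction, $0\le P_1,P_2\le D_j-m_j$ and $0\le h\le2D_j$.

Let $\mathcal K_j$ be the class of functions $h+ae$, where $(h,e)$ is a level-$j$ lock and $0\le a\le m_{j+1}$.

Finally, let $\chi$ vanish on $[0,2]$ and satisfy $\chi''(\rho)=\min\{(\rho-2)_+,1\}$. For a level-$J$ lock $(h,e)$ define
$$\bar f(y)=\sum_i2^{j(i)}\chi(|y_{[i]}|)-h(y).$$
Call $y$ *successful* if $y_J$ is within $1/2$ of its password.

### B.2 Properties of the Construction

**Lemma 5 (Derivatives).** *Let $k\le3$ and $\kappa\in\mathcal K_j$. A block of $\nabla^k\kappa$ whose lowest register has level $l$ has norm at most $C_k2^l$, where $C_k$ is an absolute constant. Third derivatives are understood piecewise.*

*Proof.* Write $P_1=(1-\phi)h_1+\phi(h_1+m_je_1)$, and likewise for $P_2$. Then (13) expresses $\kappa$ as a convex combination of five functions of size $O(2^j)$. Each is a constant, or a constant plus a member of $\mathcal K_{j-1}$. The weights depend only on the level-$j$ registers and have bounded derivatives up to order three.

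There are three kinds of blocks.

- A block with no level-$j$ derivative inherits its bound from level $j-1$, with the same constant.
- A block with only level-$j$ derivatives is $O(2^j)$.
- A mixed block is $O(\max_{k'<k}C_{k'})\,2^l$.

Choosing $C_1,C_2,C_3$ in this order closes the induction on $j$. ∎

For a gradient $g$, put $N_w(g)=\max_i2^{-0.6j(i)}|g_{[i]}|$.

**Lemma 6 (No early stationary points).** *There is an absolute constant $\theta>0$ such that $N_w(\nabla\bar f(y))>\theta/4$ at every unsuccessful $y$. Moreover, $y_{[i]}^\top\nabla_{[i]}\bar f\ge0$ whenever $|y_{[i]}|\ge2$.*

*Proof.* Let $\theta_j=\theta-9C_1\theta^{3/2}\sum_{l=1}^j2^{-0.05l}$. Take $\theta\le10^{-3}$ so small that every $\theta_j\ge\theta/2$. We first prove the following claim.

> If $\kappa=h+ae\in\mathcal K_j$, all registers have norm at most $3$, and $N_w(\nabla\kappa)\le\theta_j$, then $e\ge1/2$.

Level $0$ is trivial. For $j\ge1$, write $\nabla_<$ for the gradient in the lower registers. From (13),
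$$\nabla_{y_j}\kappa=b\,\nabla\psi+(1-\psi)m_je_1\nabla\phi,\qquad \nabla_{y_j'}\kappa=\psi\big(b'\nabla\psi'+(1-\psi')m_je_2\nabla\phi'\big),$$
$$\nabla_<\kappa=(1-\psi)\nabla_<P_1+\psi(1-\psi')\nabla_<P_2,$$
where $b\ge D_j-P_1\ge m_j$ and $b'\ge D_j-P_2\ge m_j$.

The two terms of $\nabla_{y_j}\kappa$ point in the same direction. Hence
$$|\nabla\psi|\le\theta2^{-0.3j},\qquad(1-\psi)e_1|\nabla\phi|\le\theta.$$
By (12), $\min\{\psi,1-\psi\}\le\delta$, where $\delta:=(2\theta2^{-0.3j})^{3/2}\le1/4$.

With the level-$j$ registers fixed, $P_1$ and $P_2$ belong to $\mathcal K_{j-1}$. Lemma 5 bounds $N_w(\nabla_<P_1)$ and $N_w(\nabla_<P_2)$ by $C_12^{0.4j}$. Note also that
$$3\delta C_12^{0.4j}\le\theta_{j-1}-\theta_j.$$

Suppose $\psi\le\delta$. Then $N_w(\nabla_<P_1)\le\theta_j+2\delta C_12^{0.4j}\le\theta_{j-1}$, so $e_1\ge1/2$ by induction. Also $\frac14\le|y_j-c|\le4$. This gives $(1-\psi)e_1|\nabla\phi|\ge3/320>2\theta$, a contradiction. Therefore $\psi\ge1-\delta$.

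The formula for $\nabla_{y'_j}\kappa$ now gives $\min\{\psi',1-\psi'\}\le\delta$ and $(1-\psi')e_2|\nabla\phi'|\le2\theta$. If $\psi'\le\delta$, then $N_w(\nabla_<P_2)\le\theta_j+3\delta C_12^{0.4j}\le\theta_{j-1}$, and the same contradiction follows. Thus $e\ge(1-\delta)^2>1/2$, which proves the claim.

Now let $|y_{[i]}|\ge2$. All functions $\psi$ of this register vanish nearby. So $h$ depends on the register only through functions $\phi$, with nonnegative coefficients, and $y_{[i]}^\top\nabla_{[i]}h\le0$. This proves the second assertion. It also shows that
$$2^{j(i)}\chi'(|y_{[i]}|)\le|\nabla_{[i]}\bar f|,$$
an inequality that is trivial when $|y_{[i]}|\le2$.

Suppose $N_w(\nabla\bar f)\le\theta/4$. Since $\chi'(3)=1/2$, all registers have norm at most $3$. Also $N_w(\nabla h)\le\theta/2$. The claim gives $e\ge1/2$, so $y$ is successful. ∎

**Lemma 7 (Hiding).** *Consider a randomized algorithm that learns $\bar f$ on an arbitrarily small neighborhood of each query. With fewer than $2^{J-1}$ queries, it queries a successful point with probability at most $0.01$.*

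*Proof.* *Ordering the passwords.* List the passwords of a lock recursively in this order: first sublock, $c$, second sublock, $c'$. Call the resulting sequence $c_1,c_2,\dots$. The password of $y_J$ has index $2^J-1$.

In each lock, say that $c$ *guards* all later passwords of that lock. Guarding is transitive, and the password of $y_J$ has no guards. The *block* of a level-$j$ password consists of that password and the sublock just before it. It has $2^j-1$ indices. The blocks of $t$ and of its guards partition $\{1,\dots,t\}$.

Expand $h$ as a polynomial in the functions $\psi_t,\phi_t$. Induction on (13) gives two properties.

- A monomial containing $\psi_t$ contains $\psi_s$ for every guard $s$ of $t$.
- A monomial containing $\phi_t$, with $t>1$, contains $\psi_{t-1}$.

A point *hits* $t$ if the relevant register is within $1/2$ of $c_t$. It *opens* $t$ if it hits $t$ and all guards of $t$. If it opens no index above $\pi$, the two properties show that $h$ is determined near that point by $\pi$ and $c_1,\dots,c_{\pi+1}$.

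*A stronger oracle.* Let $\pi_0=0$. Let $\pi_q$ be the maximum of $\pi_{q-1}+1$ and the indices opened by query $q$. After query $q$, reveal $\pi_q$ and $c_1,\dots,c_{\pi_q+1}$. This determines the original answer. Call $t$ *guessed* if some query $q$ opens it while $t>\pi_{q-1}+1$.

*The probability of a guess.* Let $t$ have level $j$. A fixed register value $y$ hits $t$ only if $c_t^\top y/|y|\ge\sqrt3/2$. By Hoeffding's inequality, this has probability at most $e^{-7j}$.

Fix the algorithm's coins and all passwords except $c_t$. Consider the run in which $t$ is declared never to be hit, stopped once $\pi_q\ge t-1$. This run is independent of $c_t$. By transitivity of guarding, the true run makes the same queries, up to and including the first one that opens $t$.

In the modified run, a query that hits all guards of $t$ forces $\pi_q\ge t-2^j+1$. So at most $2^j$ such queries occur before the run stops. Hence $t$ is guessed with probability at most $2^je^{-7j}$.

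*Counting progress.* Every index in $(\pi_{q-1}+1,\pi_q]$ lies in the block of $\pi_q$ or of one of its guards, and the owner of that block is guessed. Hence $\pi_q\le q+X$, where $X$ is the total size of the blocks of guessed passwords. There are $2^{J-j+1}$ passwords of level $j$, so
$$\mathbb EX\le\sum_j2^{J-j+1}\,4^je^{-7j}\le0.004\cdot2^J.$$
By Markov's inequality, $X<2^{J-1}$ with probability at least $0.99$. In that case $\pi_q<2^J-1$ throughout, and no query is successful. ∎

### B.3 The Lower Bound

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. There is $c>0$, depending only on $\gamma$, with the following property. Let $\nu\in[0,1]$ and $Q\ge2$. Consider any randomized algorithm that makes $Q$ oracle calls and outputs at most $Q$ points of $\mathcal A$. There is an instance satisfying Assumptions 1–3 with $L=\mu=1$ on which, with probability at least $0.99$, every output satisfies*
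$$G(\alpha)\ge c\,Q^{-\frac{1+\nu}{2+\nu}}(\log Q)^{-\frac{1+\nu}2}.$$
*This holds even if the token losses are known in advance and each call reveals all existing derivatives of $f$.*

*Proof.* Let $J$ be the least integer with $2^{J-1}>2Q$, and let $p=2+\nu$. For small constants $a_1,a_2,a_3>0$, define
$$\omega_j=a_2J^{-1/2}2^{(j-J)/p},\qquad\xi_j=a_3\big(2^{-j/10}+J^{-1/2}2^{(j-J)/6}\big).$$

*The validation loss.* Put $f(x)=a_1\omega_0^p\,\bar f(y)$, where $x_{[i]}=\omega_{j(i)}y_{[i]}$, and take $u_0=0$. Let $k\in\{2,3\}$. By Lemma 5 and the definition of $\chi$, a block of $\nabla^kf$ with levels $j_1\le\dots\le j_k$ has norm
$$O\big(a_1\omega_{j_1}^p/(\omega_{j_1}\cdots\omega_{j_k})\big).$$

Thus a Hessian block with levels $j\le j'$ has norm $O(a_1\omega_j^{1+\nu}/\omega_{j'})$. Summing a geometric series over the third level shows that its Lipschitz constant is $O(a_1\omega_j^\nu/\omega_{j'})$. Both its norm and its $\nu$-Hölder constant are therefore
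$$O(a_1\omega_j/\omega_{j'})=O\big(a_12^{-|j-j'|/3}\big).$$
These bounds have row sums $O(a_1)$. So $\nabla^2f$ has norm and Hölder constant $O(a_1)$. Lemma 5 also gives $|\nabla f(0)|=O(a_1)$. Fix $a_1$ so that all three quantities are at most $1$.

*The tokens.* For each sign vector $\sigma\in\{\pm1\}^d$, let $z_\sigma$ have blocks $\xi_{j(i)}\sigma_{[i]}$, and let $\ell_\sigma(w)=\frac12|w-z_\sigma|^2$. Repeat all tokens equally often so that $\gamma N$ is an integer. Fix $a_3$ so that $|z_\sigma|^2=\sum_j40j\,\xi_j^2\le1$ for every $J$.

Assumptions 1–3 now hold with $L=\mu=1$. The trained model is $u(\alpha)=\frac1{\gamma N}\sum_n\alpha_nz_n$. The tokens do not depend on the passwords.

*From gradients to the gap.* Let $x=u(\alpha)$, $g=\nabla f(x)$ and $|g|_\xi^2=\sum_i\xi_{j(i)}^2|g_{[i]}|^2$. Put $\bar\gamma=\min\{\gamma,1-\gamma\}$ and $\zeta=\bar\gamma/(2\gamma)$. By symmetry, the weights
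$$s_\sigma=\gamma-\bar\gamma\operatorname{sign}(g^\top z_\sigma)$$
lie in $\mathcal A$. For uniform $\sigma$, Khintchine's inequality gives $\mathbb E|g^\top z_\sigma|\ge|g|_\xi/2$. Hence $-g^\top u(s)\ge\zeta|g|_\xi$.

By the second assertion of Lemma 6 and Cauchy–Schwarz,
$$g^\top x\ge-2\sum_i\omega_{j(i)}|g_{[i]}|\ge-2\Big(\sum_i\frac{\omega_{j(i)}^2}{\xi_{j(i)}^2}\Big)^{1/2}|g|_\xi\ge-\frac\zeta2|g|_\xi.$$
The last step holds for small $a_2$, because $\omega_j/\xi_j\le(a_2/a_3)2^{(j-J)/6}$. Therefore
$$G(\alpha)\ge g^\top(x-u(s))\ge\frac\zeta2|g|_\xi.$$

If the point $y$ corresponding to $x$ is unsuccessful, Lemma 6 gives a register $i$, of some level $j$, with
$$|g_{[i]}|\ge\frac{a_1\theta}4\,\omega_0^{1+\nu}\,2^{(0.6-1/p)j}\ge\frac{a_1\theta}4\,\omega_0^{1+\nu}\,2^{j/10}.$$
Since $\xi_j\ge a_32^{-j/10}$, it follows that
$$G(\alpha)=\Omega(\omega_0^{1+\nu})=\Omega\Big(J^{-\frac{1+\nu}2}\,2^{-J\frac{1+\nu}{2+\nu}}\Big).$$

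Treat $u(\alpha)$, for each output $\alpha$, as one more query. There are then at most $2Q<2^{J-1}$ queries. By Lemma 7, all of them are unsuccessful with probability at least $0.99$. Some fixed choice of passwords achieves this probability over the algorithm's coins. Since $2^J=\Theta(Q)$, the theorem follows. ∎

## C Limitations and Future Work

For $\nu>0$, the upper and lower bounds on the gap after $Q$ calls differ by a factor $(\log Q)^{(1+\nu)/2}$. We have not optimized the dependence on $L$, $\mu$ or $\gamma$. Optimality refers to bounds that are uniform in $N$ and $d$, since the hard instances grow with $Q$.

Like the theorem of [1], our analysis concerns full-batch passes and fractional weights. It does not cover the single-pass, unit-step implementation used in their experiments. The probes may use negative weights, and $B_t$ requires storing $O(M)$ score vectors. The warm-up is a brute-force search whose benefit is only asymptotic. We report no experiments, so the practical value of score extrapolation remains to be tested.
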